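\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,mathtools}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{\Large\bf Sharp Smoothness Thresholds for the Sensitivity of Optimal
Control Solutions with Respect to Component Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cangelosi and Heinkenschloss showed that, under a second-order condition, the
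solution of an optimal control problem (OCP) without inequality constraints is
continuously Fr\'echet differentiable with respect to a component function that
has three bounded derivatives. This paper determines how many derivatives are
needed. In their setting two uniformly continuous derivatives suffice, and in
general no H\"older exponent below two does. The requirement drops below two if
the component function is rough only in one scalar output of the state, the
other data are smooth, and the reference control is continuous. If the
stationary points of that output along the reference trajectory have order at
most $k$, the solution map is continuously differentiable on $C^s$ for every
$s>2-1/k$. The Hessian in the second-order condition is then a distribution.
The exponent is sharp for every $k$. For sums of functions of several outputs it
remains valid if $k\le2$, and the gain disappears if $k\ge3$. For Sobolev
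functions of $m\ge2$ outputs whose joint velocity does not vanish, the sharp
exponent is $(m+3)/2$.
\end{abstract}

\section{Introduction}

We study how smooth a component function in an optimal control problem (OCP)
must be for the solution to depend differentiably on it. A component function is
a constitutive law, such as an aerodynamic coefficient, that is evaluated along
the unknown trajectory and is often replaced by a surrogate. The main theorem of
Cangelosi and Heinkenschloss \cite[Thm.~2.17]{CH25a} gives continuous Fr\'echet
differentiability of the solution on a space $\cG^3$ of functions with three
bounded derivatives. Their later work on kernel surrogates \cite{CH25b} uses the
same space. The choice of space determines both the admissible models and the
norm in which a surrogate has to be accurate.

The parametric theory, e.g., \cite{DH93,MP94,MM96}, assumes data with two
continuous derivatives. Strong metric subregularity \cite{JOV24} bounds the
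effect of rougher perturbations of a smooth problem, but does not by itself give
a single-valued solution map. Second-order conditions for an elliptic problem
with a piecewise smooth coefficient are derived in \cite{CNR20}. For initial
value problems it is known that motion across the irregularities of a vector
field can restore well-posedness \cite{Bre88,CT18,CG16}. The closest result of
this kind is due to Champagnat and Jabin \cite{CJ10}, who obtain almost
everywhere flows for forces in $H^{3/4}$ and use turning points to exhibit an
obstruction below half a derivative. We know of no earlier differentiability
theorem for OCP solutions that allows the reference model to be nowhere twice
differentiable.

Let $I=(t_0,t_f)$, let $P\subset\R^{n_x}$ be a subspace, and write $y=(x,u)$
for a state-control pair. The problem is
\begin{equation}\label{eq:ocp}
\begin{aligned}
\min_{y}\quad&\cJ(y;g):=\varphi(x(t_f))+\int_I l\big(t,y(t),g(t,y(t))\big)\,dt\\
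\text{s.t.}\quad&x'(t)=f\big(t,y(t),g(t,y(t))\big)\ \text{ for a.a. }t\in I,
\qquad x(t_0)\in x_0+P,
\end{aligned}
\end{equation}
where $g$ is the component function. The optimization parameters of
\cite{CH25a} are included as constant states with free initial values. Near a
reference solution that satisfies a Legendre condition and a coercivity
condition, we prove that \eqref{eq:ocp} has a locally unique extremal, that this
extremal is a strict local minimizer, and that it is a continuously Fr\'echet
differentiable function of $g$ (Theorem~\ref{thm:main}). We do so in three
settings.
\begin{itemize}
\item[(G)] \emph{General component functions.} In the Carath\'eodory setting of
\cite{CH25a}, two uniformly continuous derivatives of $g$ suffice.
\item[(H)] \emph{H\"older functions of scalar outputs.} Let
$g=\sum_{i=1}^m\gamma_i(h_i(t,x))$. Suppose that each output $h_i$ has order at
most $k$ along the reference trajectory, and that $m=1$ or $k\le2$. Then
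$\gamma_i\in C^s$ with $s>2-1/k$ suffices. The threshold is $1$ for outputs with
nonzero velocity and $3/2$ for outputs with nondegenerate turning points.
\item[(S)] \emph{Sobolev functions of several outputs.} Let $g=\Gamma(h(t,x))$,
where $h$ has values in $\R^m$, $m\ge2$, and nonzero velocity along the
reference trajectory. Then $\Gamma\in H^s$ with $s>(m+3)/2$ suffices.
\end{itemize}
In (H) and (S) the remaining data must also be smooth in time, the reference
control must be continuous, and the costate is differentiated in the maximum
norm. Setting (H) permits an additional smooth dependence of $g$ on time, state,
and control (Remark~\ref{rk:banach}). For native spaces of Mat\'ern kernels, (S)
asks for a smoothness parameter above $3/2$, whereas an embedding into $\cG^3$
asks for one above $3$.

Setting (G) is the elementary case. It rests on the classical fact that
evaluation of a function loses no derivative \cite[Sec.~2.4]{AMR88}. The main
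contribution is (H), where the costate equation is not Lipschitz in the state
and the second variation has no pointwise meaning.

Section~\ref{sec:sens} proves these results and derives an error bound for a
quantity of interest (QoI). Section~\ref{sec:sharp} shows that none of the
exponents can be lowered and that the restriction ``$m=1$ or $k\le2$'' cannot be
removed. It also shows that, for $m=1$ and $k\ge2$, the exponent $2-1/k$ is
exact for each individual problem with a point of order $k$, under the
nondegeneracy conditions of Theorem~\ref{thm:every}.

{\bf Notation.} The norms of $L^r(I)$ and $W^{1,r}(I)$ are $\|\cdot\|_r$ and
$\|\cdot\|_{1,r}$. Dimensions of target spaces are omitted, and product spaces
carry the sum norm. The space $C^s(\R;E)$ consists of functions with values in a
Banach space $E$ whose derivatives of order at most $\lfloor s\rfloor$ are
bounded and continuous. For noninteger $s$, the highest derivative is also
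uniformly H\"older continuous with exponent $s-\lfloor s\rfloor$. The phrase
``of class $C^k$'' implies no global bound. The last argument of $f$ and $l$ is
denoted by $e$, and $C,c$ are positive constants that may change from line to
line.

\section{Sensitivity Analysis}\label{sec:sens}

In (H) we can linearize the optimality system only at its own solutions, so the
Implicit Function Theorem is not available. Section~\ref{sec:setting} fixes the
spaces. Section~\ref{sec:avg} proves that integration along an extremal gains a
fraction of a derivative, uniformly over nearby extremals.
Section~\ref{sec:lin} uses this to linearize the optimality system, and
Sections~\ref{sec:ocp} and~\ref{sec:qoi} treat the solution and the QoI. As in
\cite{Hal74}, existence comes from a fixed point theorem. We use the following
one; see \cite[Thm.~4.4.1]{Sma74}.

\begin{theorem}[Krasnoselskii]\label{thm:kras}
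Let $\mathcal B$ be a nonempty closed convex subset of a Banach space $\cZ$. Let
$T_1:\mathcal B\to\cZ$ be a contraction, and let $T_2:\mathcal B\to\cZ$ be
continuous with relatively compact range. If $T_1z_1+T_2z_2\in\mathcal B$ for
all $z_1,z_2\in\mathcal B$, then $T_1+T_2$ has a fixed point.
\end{theorem}

\subsection{Problem Setting}\label{sec:setting}

The values of $g$ lie in a real Banach space $E$. Following \cite{CH25a}, let
$\cG^j$ be the space of functions $g(t,y)$ that are measurable in $t$, of class
$C^j$ in $y$, and have finite norm
$\sum_{i\le j}\operatorname{ess\,sup}_t\sup_y\|\partial_y^ig(t,y)\|$. Each
setting specifies a space $\cX$ of component functions and a dense subspace
$\cX_1$ of functions with one more derivative.

\begin{assumption}\label{as:data}
The function $\varphi$ is of class $C^2$, and one of the following holds.
\begin{itemize}
\item[(G)] $E=\R^{n_g}$. The functions $f,l$ are measurable in $t$ and of class
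$C^2$ in $(y,e)$. Their $(y,e)$-derivatives of order at most two are bounded and
Lipschitz on bounded sets, uniformly for a.a.\ $t$. We set $\cX_1=\cG^3$ and let
$\cX$ be its closure in $\cG^2$.
\item[(H)] $g(t,y)=\Gamma(h(t,x))$ with $\Gamma(\xi)=\sum_{i=1}^m\gamma_i(\xi_i)$.
The functions $f,l,h$ are of class $C^{k+2}$ in all arguments, where $k\ge1$ is
an integer, and $m=1$ or $k\le2$. Either $2-1/k<\sigma<2$ or $\sigma=k=1$. We
identify $g$ with $(\gamma_1,\dots,\gamma_m)$, set $\cX_1=C^{\sigma+1}(\R;E)^m$,
and let $\cX$ be its closure in $C^\sigma(\R;E)^m$.
\item[(S)] $E=\R^{n_g}$ and $g(t,y)=\Gamma(h(t,x))$ with $\Gamma:\R^m\to E$,
$m\ge2$. The functions $f,l,h$ are of class $C^3$, and $\sigma>(m+3)/2$. We
identify $g$ with $\Gamma$ and set $\cX=H^\sigma(\R^m)$,
$\cX_1=H^{\sigma+1}(\R^m)$, and $k=1$.
\end{itemize}
\end{assumption}

Mollification shows that in (G) the space $\cX$ consists of all $g\in\cG^2$ for
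which $g_{yy}(t,\cdot)$ has a modulus of continuity independent of $t$, and that
in (H) it contains $C^s(\R;E)^m$ for every $s>\sigma$.

\begin{remark}\label{rk:banach}
Let $E$ be the space of $\R^{n_g}$-valued functions of $(t,y)$ with bounded
continuous derivatives up to order $k+3$. The map $(t,y,e)\mapsto e(t,y)$ is of
class $C^{k+2}$, so (H) applies to dynamics $f(t,y,e(t,y))$ and costs
$l(t,y,e(t,y))$. This covers, for instance, a drag coefficient that is rough in
the Mach number and smooth in the control.
\end{remark}

Put $\cH(t,y,\lambda,e)=l(t,y,e)+\lambda^Tf(t,y,e)$. A superscript $g$, as in
$f^g$ or $\cH^g$, means that $e=g(t,y)$ is inserted before any differentiation.
For $r\in\{2,\infty\}$ let
\[
\cY^r=W^{1,r}\times L^r,\qquad \cZ^r=\cY^r\times C(\bar I),\qquad
\cV^r=L^r\times C(\bar I)\times L^r\times\R^{n_x}.
\]
Let $\Pi$ be the orthogonal projection onto $P$ and $z=(x,u,\lambda)$. The
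first-order optimality conditions are $\psi(z,g)=0$, where
$\psi:\cZ^\infty\times\cX\to\cV^\infty$ is given by
\begin{equation}\label{eq:psi}
\psi(z,g)=\begin{pmatrix}
x'-f^g(\cdot,y)\\
\lambda-\nabla\varphi(x(t_f))-\int_\cdot^{t_f}\nabla_x\cH^g(s,y,\lambda)\,ds\\
\nabla_u\cH^g(\cdot,y,\lambda)\\
(\Id-\Pi)(x(t_0)-x_0)+\Pi\lambda(t_0)
\end{pmatrix}.
\end{equation}
If $\psi(z,g)=0$, we call $z$ an \emph{extremal} and $(z,g)$ an \emph{extremal
pair}. The argument $[t]$ denotes evaluation along such a pair, and we set
\[
A=f^g_x[t],\qquad B=f^g_u[t],\qquad \kappa=\cH_e[t]\in E^*,\qquad \xi=h(t,x(t)).
\]
An overbar refers to a fixed reference pair. The \emph{order} of a scalar
function $\xi$ at $t_*$ is the least integer $j\ge1$ with
$\limsup_{t\to t_*}|\xi(t)-\xi(t_*)|/|t-t_*|^j>0$.

\begin{assumption}\label{as:ref}
The pair $(\bar z,\bar g)\in\cZ^\infty\times\cX$ is extremal, and
$\nabla^2_{uu}\cH^{\bar g}[t]\succeq c\,\Id$ for a.a.\ $t$. In (H) and (S) the
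control $\bar u$ is continuous on $\bar I$. In (H) each $\bar\xi_i$ has order at
most $k$ at every point of $\bar I$. In (S), $\bar\xi'\ne0$ on $\bar I$.
\end{assumption}

Assumptions~\ref{as:data} and~\ref{as:ref} are in force for the rest of
Section~\ref{sec:sens}. We write $\cN$ for a ball around $(\bar z,\bar g)$ in
$\cZ^\infty\times\cX$, which will be shrunk finitely many times. Constants do
not depend on the pair chosen in $\cN$. If $E$ is infinite-dimensional, we use
that a continuous function is bounded on a uniform neighborhood of a compact
set.

Let $\omega_0(\delta)\ge\delta$ be a concave nondecreasing modulus of continuity
of $\nabla^2\varphi$ near $\bar x(t_f)$. Remainders will be measured by
\begin{equation}\label{eq:omega}
\omega_g(\delta)=\omega_0(\delta)+
\inf_{g_1\in\cX_1}\big(\|g-g_1\|_\cX+\delta\|g_1\|_{\cX_1}\big),
\end{equation}
where the infimum is Peetre's $K$-functional. The function $\omega_g$ is concave
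and nondecreasing, and $\omega_g(0+)=0$ by density. Moreover,
\begin{equation}\label{eq:omega2}
\omega_g(C\delta)\le C\omega_g(\delta)\quad(C\ge1),\qquad
\omega_{\tilde g}(\delta)\le\omega_g(\delta)+\|\tilde g-g\|_\cX .
\end{equation}
The splitting $g=(g-g_1)+g_1$ shows that $g_y(t,\cdot)$ has modulus of
continuity $C\omega_g$ on bounded sets. In (G) the same holds for
$g_{yy}(t,\cdot)$.

\subsection{Averaging Along Extremals}\label{sec:avg}

This subsection concerns (H) and (S).

\begin{lemma}\label{lem:reg}
There are maps $F,\nu$ of class $C^{k+1}$ such that, for every extremal pair in
$\cN$, the functions $X=(t,x,\lambda,\Gamma(\xi))$ and $\pi=\Gamma'(\xi)$
satisfy
\begin{equation}\label{eq:X}
X'=F(X,\pi),\qquad \xi'=\nu(X).
\end{equation}
Over these pairs, $\kappa$ is bounded in $C^1(\bar I;E^*)$ and $\xi$ is bounded
in $C^2(\bar I)$. As $(z,g)\to(\bar z,\bar g)$, we have
$(X,\pi)\to(\bar X,\bar\pi)$ uniformly and $\xi\to\bar\xi$ in $C^2(\bar I)$.
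\end{lemma}
\begin{proof}
Uniform convergence of $(X,\pi)$ holds because $\cX$ embeds into $C^1$. Since
$g_u=0$, the third row of \eqref{eq:psi} reads
$\nabla_u\cH(t,x,u,\lambda,e)=0$ with $e=\Gamma(\xi)$. By
Assumption~\ref{as:ref} and compactness of $\bar I$, the function $\cH$ is
uniformly convex in $u$ on a ball of fixed radius around $\bar u(t)$ whenever
$(t,x,\lambda,e)$ is close to $\bar X(t)$. It then has exactly one critical
point $U(t,x,\lambda,e)$ in that ball, and $U$ is of class $C^{k+1}$ by the
Implicit Function Theorem. Thus $u=U(X)$ a.e.\ for extremal pairs in $\cN$. With
this control inserted, put $\nu=h_t+h_xf$ and
\[
F=\big(1,\ f,\ -\nabla_x\cH-(\cH_e\pi h_x)^T,\ \pi\nu\big).
\]
This gives \eqref{eq:X}. The remaining claims follow because
$\xi''=\nu'(X)F(X,\pi)$ and $\kappa$ is a $C^1$ function of $X$.
\end{proof}

We next bound the time an output spends at low speed. For $k\ge3$ the output
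need not have $k$ derivatives, so we compare it on each scale with the smooth
system in which the slope $\pi$ is frozen.

\begin{lemma}\label{lem:sub}
Consider (H) with $k\ge2$, and let $\epsilon>0$. For all extremal pairs in
$\cN$, all $i$, and all $0<\tau\le1$,
\begin{equation}\label{eq:sub}
\big|\{|\xi_i'|\le\tau\}\big|\le C\tau^{\frac1{k-1}-\epsilon},\qquad
\int_{\{|\xi_i'|\le\tau\}}|\xi_i''|\,dt\le C\tau^{1-\epsilon}.
\end{equation}
\end{lemma}
\begin{proof}
It suffices to treat small $\tau$. We use a standard sublevel estimate.
\begin{itemize}
\item[$(*)$] Let $v\in C^j$ satisfy $|v^{(j)}|\ge c$ on a compact interval, where
$1\le j\le k-1$. Then the interval splits into at most $j$ pieces on which $v$
is monotone. For $\tau\le1$, the set $\{|v|\le2\tau\}$ is a union of at most $j$
intervals of length at most $C_1\tau^{1/(k-1)}$, where $C_1=C_1(c,k)$.
\end{itemize}
The count follows from Rolle's theorem. If $|v|\le2\tau$ on an interval of
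length $T$, a $j$th finite difference gives $c(T/j)^j\le2^{j+1}\tau$, which
bounds the length.

If $k=2$, then $|\bar\xi_i'|+|\bar\xi_i''|>0$ on $\bar I$. By
Lemma~\ref{lem:reg}, $\bar I$ is covered by finitely many fixed intervals on
each of which $|\xi_i'|\ge c$ or $|\xi_i''|\ge c$. Now $(*)$ with $v=\xi_i'$
gives \eqref{eq:sub}. From here on let $m=1$ and $\alpha=\sigma-1\in(1-1/k,1)$.

\emph{Step 1: frozen slopes.} For $a\in\bar I$ let $X_a$ solve
$X_a'=F(X_a,\pi(a))$, $X_a(a)=X(a)$. This solution exists within a uniform
distance of $a$ in $\bar I$. Put $v_a=\nu(X_a)$, $\nu_0=\nu$, and
$\nu_{j+1}=(D_X\nu_j)F$. Then
\[
v_a^{(j)}=\nu_j(X_a,\pi(a))\quad(0\le j\le k),\qquad \xi''=\nu_1(X,\pi).
\]
Let $J\ni a$ be an interval of small length $T$ on which $|\xi'|\le V$. On $J$
we have $\|\pi-\pi(a)\|\le C(VT)^\alpha$, so Gronwall's inequality gives
$\|X-X_a\|\le CT(VT)^\alpha$. Therefore
\begin{equation}\label{eq:frozen}
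|\xi'-v_a|+T|\xi''-v_a'|\le CT^{1+\alpha}V^\alpha\qquad\text{on }J.
\end{equation}

\emph{Step 2: the frozen outputs have finite order.} Suppose that
$\nu_j(\bar X(a),\bar\pi(a))=0$ for all $j\le k-1$. Apply \eqref{eq:frozen} to
the reference pair with $V=\max_J|\bar\xi'|$. This gives
$V\le CT^k+CT^{1+\alpha}V^\alpha$, and hence
\[
V\le CT^k+CT^{(1+\alpha)/(1-\alpha)}\le CT^k .
\]
Then $|\bar\xi(t)-\bar\xi(a)|\le C|t-a|^{k+1}$, contrary to
Assumption~\ref{as:ref}. By continuity and compactness we can thus shrink $\cN$
and cover $\bar I$ by finitely many short compact intervals $I_0$, each with an
index $j\le k-1$, such that $|v_a^{(j)}|\ge c$ on $I_0$ for all $a\in I_0$ and
all extremal pairs in $\cN$. If $j=0$, then $|\xi'(a)|=|v_a(a)|\ge c$ on $I_0$,
and $I_0$ contributes nothing to \eqref{eq:sub}. Assume $j\ge1$.

\emph{Step 3: induction on scales.} Let $\tau_n=k^{-n/\epsilon}\tau_0$. Call a
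compact interval $J\subset I_0$ an \emph{$n$-interval} if
$|J|\le C_1\tau_n^{1/(k-1)}$ and $|\xi'|\le3\tau_n$ on $J$. On an $n$-interval
the right-hand side of \eqref{eq:frozen} is at most
$C\tau_n^{(1+k\alpha)/(k-1)}$. The exponent exceeds one, so we can fix $\tau_0$
such that this bound is at most $\tau_{n+1}$ for all $n$.

Let $J$ be an $n$-interval and $a\in J$. Then
\[
\{t\in J:|\xi'|\le\tau_{n+1}\}\subset\{t\in J:|v_a|\le2\tau_{n+1}\}.
\]
By $(*)$ and \eqref{eq:frozen}, the set on the right is a union of at most $k$
intervals, each of which is an $(n+1)$-interval. Also $|v_a|\le4\tau_n$ on $J$,
and so
\[
\int_J|\xi''|\,dt\le\int_J|v_a'|\,dt+\tau_{n+1}\le(8k+1)\tau_n .
\]
Since $\xi''$ is bounded, a bounded number of $0$-intervals covers
$\{t\in I_0:|\xi'|\le\tau_0\}$. By induction, $\{t\in I_0:|\xi'|\le\tau_n\}$ is
covered by a family of $n$-intervals with at most $Ck^n\le C\tau_n^{-\epsilon}$
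members. Summing over the family gives \eqref{eq:sub} for
$\tau_{n+1}<\tau\le\tau_n$.
\end{proof}

The next estimate replaces a bound on $g_{xx}$. Only the base curve has to be an
extremal. The perturbed curve need not satisfy any order condition.

\begin{lemma}\label{lem:avg}
Let $(z,g)\in\cN$ be an extremal pair, let $a\in W^{1,1}(I)$ be scalar, and let
$\|\delta x\|_{1,\infty}\le c$. Put $\cX_0=\cX$. For $j\in\{1,2\}$,
$\hat g\in\cX_{j-1}$, and $t\in\bar I$,
\begin{equation}\label{eq:avg}
\Big\|\int_{t_0}^t a\,\kappa\big[\partial_x^j\hat g(s,x+\delta x)
-\partial_x^j\hat g(s,x)\big]ds\Big\|
\le C\|a\|_{1,1}\|\hat g\|_{\cX_{j-1}}\|\delta x\|_{1,1}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\eta=h(\cdot,x+\delta x)-\xi$, so that
$\|\eta\|_{1,r}\le C\|\delta x\|_{1,r}$ for $r\in\{1,\infty\}$. By the chain
rule, each entry of $\partial_x^j\hat g$ is a finite sum of terms
$p(t,x)\,\partial_i\tilde\Gamma(h(t,x))$. Here $p$ is of class $C^1$, and
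$\tilde\Gamma$ is $\hat\Gamma$ or, if $j=2$, a first derivative of $\hat\Gamma$.
The increment of $p$ is $O(|\delta x|)$ pointwise, and $p(\cdot,x)$ can be
absorbed into $a$. It therefore suffices to prove
\begin{equation}\label{eq:avg2}
\Big|\int_{t_0}^t a\,\kappa\big[\partial_i\tilde\Gamma(\xi+\eta)
-\partial_i\tilde\Gamma(\xi)\big]ds\Big|\le C\|a\|_{1,1}\|\eta\|_{1,1}
\end{equation}
for $\tilde\Gamma$ in the unit ball of $C^\sigma(\R;E)^m$ or of $H^\sigma$,
respectively.

\emph{Setting (S).} By density we may take $\tilde\Gamma$ smooth. Split $\bar I$
into finitely many fixed intervals such that, on each, one coordinate of
$\xi+\theta\eta$ has a derivative of constant sign and modulus at least $c$ for
all $\theta\in[0,1]$. Let $J$ be one of them and let the coordinate be the
first. A change of variables and the Sobolev embedding in $\R^{m-1}$, which
applies since $\sigma-2>(m-1)/2$, give
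\[
\int_J\|\tilde\Gamma''(\xi+\theta\eta)\|^2ds
\le C\int_\R\|\tilde\Gamma''(\zeta,\cdot)\|_{L^\infty(\R^{m-1})}^2\,d\zeta
\le C\|\tilde\Gamma\|_{H^\sigma}^2 .
\]
Integration over $\theta$ yields \eqref{eq:avg2}.

\emph{Setting (H).} Only $\gamma=\tilde\gamma_i$, $\xi_i$, and $\eta_i$ occur,
so we drop the index $i$. Let $D=\gamma'(\xi+\eta)-\gamma'(\xi)$. Then
\[
\xi'D=\big[\gamma(\xi+\eta)-\gamma(\xi)\big]'-\gamma'(\xi+\eta)\,\eta' .
\]
Integration by parts gives, for every $b\in C^1(\bar I)$,
\begin{equation}\label{eq:parts}
\Big|\int_{t_0}^t a\,b\,\xi'\kappa D\,ds\Big|
\le C\|a\|_{1,1}\|b\|_{1,1}\|\gamma'\|_\infty\|\eta\|_{1,1}.
\end{equation}
If $k=1$, then $|\xi'|\ge c$, and $b=1/\xi'$ proves \eqref{eq:avg2}.

If $k\ge2$, we split the integral as in van der Corput's lemma
\cite[Ch.~VIII]{Ste93}. Fix $0<\epsilon<\sigma-2+1/k$ and a smooth function
$\chi$ that vanishes on $[-\frac12,\frac12]$ and equals one outside $(-1,1)$.
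For $\tau\le1$ let $b=\chi(\xi'/\tau)/\xi'$. This function vanishes where
$|\xi'|\le\tau/2$, and elsewhere $|b|\le C/\tau$ and
$|b'|\le C|\xi''|/|\xi'|^2$. Summing the second bound in \eqref{eq:sub} over
dyadic ranges of $|\xi'|$ gives $\|b\|_{1,1}\le C\tau^{-1-\epsilon}$. The factor
$1-b\xi'$ is bounded and vanishes outside $\{|\xi'|\le\tau\}$. For $\gamma$ of
class $C^2$, the left-hand side of \eqref{eq:avg2} is therefore at most
\begin{equation}\label{eq:two}
C\|a\|_{1,1}\|\eta\|_{1,1}\,\tau^{-\epsilon}
\big(\tau^{-1}\|\gamma'\|_\infty+\tau^{1/(k-1)}\|\gamma''\|_\infty\big).
\end{equation}
Now let $\|\gamma\|_{C^\sigma}\le1$. Differences of mollifications at the scales
$2^{-n}$ give a series $\gamma=\sum_{n\ge0}\gamma_{[n]}$, convergent in $C^1$,
with $\|\gamma_{[n]}'\|_\infty\le C2^{n(1-\sigma)}$ and
$\|\gamma_{[n]}''\|_\infty\le C2^{n(2-\sigma)}$. Apply \eqref{eq:two} to
$\gamma_{[n]}$ with $\tau=2^{-n(k-1)/k}$. The result is at most
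$C\|a\|_{1,1}\|\eta\|_{1,1}2^{n(2-1/k-\sigma+\epsilon)}$, which is summable.
\end{proof}

\subsection{Linearization of the Optimality Conditions}\label{sec:lin}

Fix an extremal pair $(z,g)\in\cN$. Let $K_0(t)$ be the symmetric matrix defined
by
\[
w_1^TK_0(t)w_2=D^2_{(y,e)}\cH[t]\big((w_1,g_y[t]w_1),(w_2,g_y[t]w_2)\big).
\]
If $g$ is twice differentiable, then
$\nabla^2_{yy}\cH^g[t]=K_0+\kappa g_{yy}[t]$. In (G) we put
$K=K_0+\kappa g_{yy}[t]$ and $S=0$. In (H) and (S) we put $K=K_0$ and represent
the remaining term by its primitive. For $\hat g\in\cX_1$ let
\[
S[\hat g](t)=\int_{t_0}^t\kappa(s)\,\hat g_{xx}(s,x(s))\,ds .
\]
Lemma~\ref{lem:avg} with $j=1$, $a=1$, and constant $\delta x\to0$ gives
\begin{equation}\label{eq:S}
\|S[\hat g]\|_\infty\le C\|\hat g\|_\cX .
\end{equation}
Hence $S[\cdot]$ extends uniquely to a bounded linear map on $\cX$, and we put
$S=S[g]$. This function is continuous and symmetric, and $S(t_0)=0$. We define
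\[
\int_t^{t_f}dS\,\delta x:=\big[S\,\delta x\big]_t^{t_f}-\int_t^{t_f}S\,\delta x'\,ds .
\]
Let $K_x,K_u$ be the block rows of $K$. For $\delta g\in\cX$ let
\[
\bc(t)=(\bc_x,\bc_u)(t)=\nabla_y\Big(\cH_e\big(t,y,\lambda(t),g(t,y)\big)\,
\delta g(t,y)\Big)\Big|_{y=y(t)} .
\]
With $\nabla^2\varphi$ evaluated at $x(t_f)$, define bounded operators
$L:\cZ^r\to\cV^r$ and $M:\cX\to\cV^\infty$ by
\[
L\delta z=\begin{pmatrix}
\delta x'-A\delta x-B\delta u\\
\delta\lambda-\nabla^2\varphi\,\delta x(t_f)
-\int_\cdot^{t_f}(A^T\delta\lambda+K_x\delta y)\,ds-\int_\cdot^{t_f}dS\,\delta x\\
B^T\delta\lambda+K_u\delta y\\
(\Id-\Pi)\delta x(t_0)+\Pi\delta\lambda(t_0)
\end{pmatrix},\quad
M\delta g=\begin{pmatrix}-f_e[\cdot]\delta g[\cdot]\\-\int_\cdot^{t_f}\bc_x\,ds\\
\bc_u\\0\end{pmatrix}.
\]

\begin{lemma}\label{lem:rem}
Let $(z,g)\in\cN$ be an extremal pair and let $(z+\delta z,g+\delta g)\in\cN$ be
arbitrary. Put $\Delta_r=\|\delta z\|_{\cZ^r}+\|\delta g\|_\cX$. Then
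\begin{equation}\label{eq:rem}
\|\psi(z+\delta z,g+\delta g)-L\delta z-M\delta g\|_{\cV^r}
\le C\omega_g(\Delta_\infty)\Delta_r,\qquad r\in\{2,\infty\}.
\end{equation}
\end{lemma}
\begin{proof}
The fourth row of $\psi$ is affine, and the remainder of $\nabla\varphi$ is
controlled by $\omega_0$. A tilde marks quantities at the perturbed pair. Call a
function of $t$ \emph{negligible} if it is bounded a.e.\ by
\[
C\omega_g(\Delta_\infty)\big(|\delta y(t)|+|\delta\lambda(t)|+\|\delta g\|_\cX\big).
\]
Negligible functions and their primitives obey the bound in \eqref{eq:rem}. The
modulus of continuity of $g_y$ and the Lipschitz bound for $\delta g$ show that
\[
\tilde g(t,\tilde y)-g[t]-g_y[t]\delta y-\delta g[t]
\]
is negligible. The functions $f$, $\nabla_y\cH$, and $\cH_e$ have Lipschitz
derivatives in $(y,\lambda,e)$ near the reference trajectory, so their
first-order remainders are negligible as well.

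Since $\nabla_y\cH^g=\nabla_y\cH+(\cH_eg_y)^T$, it remains to expand
\begin{align*}
\tilde\cH_e\,\tilde g_y(t,\tilde y)-\kappa g_y[t]
={}&(\tilde\cH_e-\kappa)g_y[t]+\kappa\,\delta g_y[t]
+(\tilde\cH_e-\kappa)\big(\tilde g_y(t,\tilde y)-g_y[t]\big)\\
&+\kappa\big(\delta g_y(t,\tilde y)-\delta g_y[t]\big)
+\kappa\big(g_y(t,\tilde y)-g_y[t]\big).
\end{align*}
The first two terms, together with the increment of $\nabla_y\cH$, produce
$K_0\delta y+(A,B)^T\delta\lambda+\bc$ up to a negligible error. The third term
is negligible. In (G) the fourth is negligible too, and the fifth differs from
$\kappa g_{yy}[t]\delta y$ by a negligible error. This settles (G).

In (H) and (S) the last two terms have no $u$-component, so they enter $\psi$
only through their primitives. By Lemma~\ref{lem:avg}, the primitive of the
fourth is at most $C\|\delta g\|_\cX\|\delta x\|_{1,1}$. For the fifth, consider
the linear map
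\[
\varrho[\hat g](t)=\int_t^{t_f}\Big(\kappa\big[\hat g_x(s,x+\delta x)
-\hat g_x(s,x)\big]\Big)^Tds-\int_t^{t_f}dS[\hat g]\,\delta x .
\]
By \eqref{eq:avg} and \eqref{eq:S},
$\|\varrho[\hat g]\|_\infty\le C\|\hat g\|_\cX\|\delta x\|_{1,1}$. If
$\hat g\in\cX_1$, then
\[
\varrho[\hat g](t)=\int_0^1\!\int_t^{t_f}\kappa\big[\hat g_{xx}(s,x+\theta\delta x)
-\hat g_{xx}(s,x)\big]\delta x\,ds\,d\theta .
\]
We use \eqref{eq:avg} with $j=2$ and with the entries of $\delta x$ as weights
$a$, and obtain
$\|\varrho[\hat g]\|_\infty\le C\|\hat g\|_{\cX_1}\|\delta x\|_{1,1}^2$.
Splitting $g$ as in \eqref{eq:omega} now gives
$\|\varrho[g]\|_\infty\le C\omega_g(\Delta_\infty)\|\delta x\|_{1,1}$.
\end{proof}

\subsection{Fr\'echet Differentiability of the OCP Solution}\label{sec:ocp}

The second variation at an extremal pair is the bounded symmetric form on
$\cY^2$ given by
\begin{equation}\label{eq:Q}
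Q(\delta y,\hat y)=\hat x(t_f)^T\big(\nabla^2\varphi+S(t_f)\big)\delta x(t_f)
+\int_I\big(\hat y^TK\delta y-\hat x^TS\,\delta x'-\delta x^TS\,\hat x'\big)dt .
\end{equation}
For twice continuously differentiable $g$, integration by parts turns it into
the usual second variation. We call $\delta y\in\cY^2$ \emph{admissible} if
$\delta x'=A\delta x+B\delta u$ and $\delta x(t_0)\in P$.

\begin{assumption}\label{as:ssc}
$\bar Q(\delta y,\delta y)\ge c\|\delta y\|_{\cY^2}^2$ for all $\delta y$ that
are admissible at $(\bar z,\bar g)$.
\end{assumption}

\begin{remark}\label{rk:source}
As printed, the Hessian blocks in \cite[(2.14)]{CH25a} omit the term
$\kappa g_{yy}$, and the weight that corresponds to $\kappa$ omits $l_e$. We read
\cite[Assumption~2.15]{CH25a} with the full Hessian. This reading is necessary:
if $f=0$, $\varphi=0$, and $l=u^2/2+e$, $\bar g=-u^2/2$ near $u=0$, then the
printed $uu$-block equals one although every small control is extremal. So read,
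that assumption implies Assumption~\ref{as:ssc} and the Legendre condition in
Assumption~\ref{as:ref}. Thus setting (G) of Theorem~\ref{thm:main} contains
\cite[Thm.~2.17]{CH25a}. We do not need $\nabla^2\varphi$ to be positive
semidefinite.
\end{remark}

For $v=(v_1,\dots,v_4)\in\cV^2$ and $\hat y\in\cY^2$ define the bounded pairing
\[
\langle v,\hat y\rangle=\int_I(v_3^T\hat u-v_2^T\hat x')\,dt
+(v_4-v_2(t_0))^T\hat x(t_0).
\]
If $v_2=w_f+\int_\cdot^{t_f}w\,ds$, then $v_2$ contributes
$-w_f^T\hat x(t_f)-\int_Iw^T\hat x\,dt$ to this pairing.

\begin{lemma}\label{lem:L}
Let Assumption~\ref{as:ssc} hold. At every extremal pair in $\cN$, the operator
$L:\cZ^\infty\to\cV^\infty$ is bijective and $\|L^{-1}\|\le C$. For all
$\delta z\in\cZ^2$ and all $\hat y\in\cY^2$ with $\hat x(t_0)\in P$,
\begin{align}
Q(\delta y,\hat y)&=\langle L\delta z,\hat y\rangle
+\int_I\delta\lambda^T(\hat x'-A\hat x-B\hat u)\,dt,\label{eq:green}\\
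Q(\hat y,\hat y)&\ge c\|\hat y\|_{\cY^2}^2-C\|\hat x'-A\hat x-B\hat u\|_2^2 .
\label{eq:coer}
\end{align}
\end{lemma}
\begin{proof}
Let $v=L\delta z$ and $\mu=\delta\lambda-v_2+S\delta x$. This is the
quasi-derivative substitution used for distributional potentials in \cite{SS99}.
The second row of $L\delta z=v$ is equivalent to
\begin{equation}\label{eq:mu}
\mu'=S\delta x'-A^T\delta\lambda-K_x\delta y,\qquad
\mu(t_f)=\big(\nabla^2\varphi+S(t_f)\big)\delta x(t_f).
\end{equation}
Integrate $(\mu^T\hat x)'$ over $I$, and insert
$B^T\delta\lambda=v_3-K_u\delta y$ and
$\delta\lambda(t_0)^T\hat x(t_0)=v_4^T\hat x(t_0)$. The result is
\eqref{eq:green}.

Consider the reference pair. If $\bar L\delta z=0$, then $\delta y$ is
admissible and $\bar Q(\delta y,\delta y)=0$ by \eqref{eq:green}. Hence
$\delta y=0$, and \eqref{eq:mu} gives $\delta\lambda=0$. For $v\in\cV^\infty$,
the Legendre condition lets us eliminate $\delta u$ by the third row. Then
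$\bar L\delta z=v$ becomes a linear system of $2n_x$ differential equations for
$(\delta x,\mu)$, with essentially bounded data and $2n_x$ linear boundary
conditions. For such a system uniqueness implies solvability, so $\bar L$ is
bijective. To obtain \eqref{eq:coer} at the reference pair, let $w$ solve
\[
w'=\bar Aw+(\hat x'-\bar A\hat x-\bar B\hat u),\qquad w(t_0)=0 .
\]
Then $(\hat x-w,\hat u)$ is admissible, and Assumption~\ref{as:ssc} and Young's
inequality give the claim.

Both properties persist under small uniform changes of $A,B,K,S,\nabla^2\varphi$.
As an extremal pair tends to $(\bar z,\bar g)$, uniform convergence is clear for
all of these except $S$. For $g_1\in\cX_1$, estimate \eqref{eq:S} gives
\[
\|S-\bar S\|_\infty\le C\|g-g_1\|_\cX+C\|\bar g-g_1\|_\cX
+\|S[g_1]-\bar S[g_1]\|_\infty .
\]
The last term tends to zero because $g_1$ has continuous second derivatives.
Since $g_1$ can be taken arbitrarily close to $\bar g$, we get $S\to\bar S$
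uniformly. Shrinking $\cN$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:data}, \ref{as:ref}, and~\ref{as:ssc} hold. There are
neighborhoods $\cN(\bar g)\subset\cX$ and $\cN(\bar z)\subset\cZ^\infty$ with
the following properties.
\begin{itemize}
\item[(i)] Each $g\in\cN(\bar g)$ has exactly one extremal
$z(g)=(y(g),\lambda(g))$ in $\cN(\bar z)$.
\item[(ii)] The map $g\mapsto z(g)$ is continuously Fr\'echet differentiable,
and $z'(g)=-L^{-1}M$. For $g,\tilde g\in\cN(\bar g)$ and
$\delta=\|\tilde g-g\|_\cX$,
\begin{align}
\|z(\tilde g)-z(g)-z'(g)(\tilde g-g)\|_{\cZ^\infty}&\le C\omega_g(\delta)\,\delta,
\label{eq:taylor}\\
\|z'(\tilde g)-z'(g)\|_{\cX\to\cZ^\infty}&\le C\omega_g(\delta).\label{eq:cont}
\end{align}
\item[(iii)] The state and control components of $z'(g)\delta g$ form the unique
solution of
\[
\min\ \tfrac12Q(\delta y,\delta y)+\int_I\bc^T\delta y\,dt\quad\text{s.t.}\quad
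\delta x'=A\delta x+B\delta u+f_e[t]\delta g[t],\quad\delta x(t_0)\in P .
\]
\item[(iv)] If $\tilde y$ is feasible for \eqref{eq:ocp} and
$\|\tilde y-y(g)\|_{\cY^\infty}\le c$, then
$\cJ(\tilde y;g)\ge\cJ(y(g);g)+c\|\tilde y-y(g)\|_{\cY^2}^2$.
\end{itemize}
In (G), part (ii) also holds with the costate measured in $W^{1,\infty}$.
\end{theorem}
\begin{proof}
\emph{Existence.} Let $\mathcal B$ be the closed ball of radius $\rho$ around
$\bar z$, and let $\|g-\bar g\|_\cX\le\rho'\le\rho$. Write
\[
\psi(z,g)-\bar L(z-\bar z)=R_1(z)+R_2(z),
\]
where $R_2$ contains the second row and $R_1$ the other rows. Put
$T_1=\bar z-\bar L^{-1}R_1$ and $T_2=-\bar L^{-1}R_2$. Fixed points of $T_1+T_2$
are extremals. Lemma~\ref{lem:rem} at the reference pair gives
\[
\|\bar L^{-1}R_i(z)\|_{\cZ^\infty}\le C\omega_{\bar g}(\rho)\rho+C\rho'\le\rho/2,
\qquad z\in\mathcal B,\quad i=1,2,
\]
if first $\rho$ and then $\rho'$ is chosen small.

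The fourth row of $R_1$ vanishes. Its first and third rows are pointwise
functions of $(y(t),\lambda(t))$ whose Jacobians tend to zero uniformly as
$\rho\to0$. In (G) this follows from the uniform continuity of $\bar g_{yy}$. In
(H) and (S) these Jacobians contain no second derivative of $g$, because
$g_u=0$. So $T_1$ is a contraction for small $\rho$. The map $R_2$ is
continuous. Its nonzero row is the sum of $\bar\lambda-\bar S(x-\bar x)$ and a
function that is bounded in $W^{1,\infty}$ uniformly over $\mathcal B$. Its
range is thus relatively compact by the Arzel\`a--Ascoli theorem.
Theorem~\ref{thm:kras} yields an extremal in $\cN(\bar z):=\mathcal B$.

\emph{Uniqueness and differentiability.} Let $(z,g)$ and
$(z+\delta z,g+\delta g)$ be extremal pairs in these balls.
Lemmas~\ref{lem:rem} and~\ref{lem:L} give
\[
\|\delta z+L^{-1}M\delta g\|_{\cZ^\infty}\le C\omega_g(\Delta_\infty)\Delta_\infty .
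\]
By \eqref{eq:omega2},
$C\omega_g(\Delta_\infty)\le C(\omega_{\bar g}(4\rho)+\rho)\le1/2$ for small
$\rho$. Hence $\|\delta z\|_{\cZ^\infty}\le C\|\delta g\|_\cX$, which proves
(i). Inserting this bound into the last display proves \eqref{eq:taylor}.

\emph{Continuity of the derivative.} Let $\cN(\bar g)$ be the open ball of
radius $\rho'/3$. Let $g,\tilde g\in\cN(\bar g)$ and
$\|\hat g\|_\cX=\delta=\|\tilde g-g\|_\cX$. Use \eqref{eq:taylor} to expand
$z(\tilde g+\hat g)$ at $g$ and at $\tilde g$, and to expand $z(\tilde g)$ at
$g$. Comparing the three expansions gives
\[
\|(z'(\tilde g)-z'(g))\hat g\|_{\cZ^\infty}
\le C\big(\omega_g(2\delta)+\omega_{\tilde g}(\delta)\big)\delta
\le C\omega_g(\delta)\,\delta,
\]
which is \eqref{eq:cont}. In (G) the proof of Lemma~\ref{lem:rem} expands
$\lambda'=-\nabla_x\cH^g$ pointwise with a negligible remainder. So
\eqref{eq:taylor}, and with it \eqref{eq:cont}, holds for the costate in
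$W^{1,\infty}$.

\emph{The linear quadratic problem.} If $L\delta z=-M\delta g$, then $\delta y$
is feasible for the problem in (iii), and \eqref{eq:green} gives
\begin{equation}\label{eq:lq}
Q(\delta y,\hat y)=-\int_I\bc^T\hat y\,dt\qquad\text{for all admissible }\hat y .
\end{equation}
Together with \eqref{eq:coer}, this proves (iii).

\emph{Optimality.} Let $z=z(g)$ and $\delta y=\tilde y-y$. On feasible points
$\cJ$ coincides with the Lagrangian
$\varphi(x(t_f))+\int_I(\cH^g-\lambda^Tx')\,dt$. Differentiating the Lagrangian
along the segment from $y$ to $\tilde y$, and using $\delta x(t_0)\in P$, we get
\[
\cJ(\tilde y;g)-\cJ(y;g)
=\int_0^1\big\langle\psi\big((y+\theta\delta y,\lambda),g\big),\delta y\big\rangle\,d\theta .
\]
Put $\varepsilon=\omega_g(\|\delta y\|_{\cY^\infty})$. By \eqref{eq:rem} with
$r=2$ and \eqref{eq:green} with $\delta\lambda=0$, the right-hand side equals
$\frac12Q(\delta y,\delta y)+O(\varepsilon\|\delta y\|_{\cY^2}^2)$. Since
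$\tilde y$ is feasible, the first row of \eqref{eq:rem} gives
$\|\delta x'-A\delta x-B\delta u\|_2\le C\varepsilon\|\delta y\|_{\cY^2}$. By
\eqref{eq:omega2}, $\varepsilon$ is uniformly small if $\rho'$ and
$\|\delta y\|_{\cY^\infty}$ are small. Now \eqref{eq:coer} proves (iv).
\end{proof}

\begin{remark}\label{rk:rate}
Consider (H) with $\nabla^2\varphi$ locally Lipschitz and
$\bar g\in C^s(\R;E)^m$, where $2-1/k<s\le2$. For $0<\alpha<s-2+1/k$ take
$\sigma=s-\alpha$. Mollification at scale $\delta$ gives
$\omega_g(\delta)\le C(1+\|g\|_{C^s})\delta^\alpha$ for $\delta\le1$. So the
solution map is of class $C^{1,\alpha}$ on a $C^s$-neighborhood of $\bar g$.
\end{remark}

\subsection{Fr\'echet Differentiability of the QoI}\label{sec:qoi}

Consider the QoI $\tilde q(g)=\phi(x(t_f))+\int_I\ell^g(t,y)\,dt$ with $y=y(g)$.
The adjoint representation of \cite[Thm.~2.19]{CH25a} extends to all three
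settings, with a bound for its remainder.

\begin{theorem}\label{thm:qoi}
Let the assumptions of Theorem~\ref{thm:main} hold, and let $\phi,\ell$ be as
smooth as $\varphi,l$. Then $\tilde q$ is continuously Fr\'echet differentiable
on $\cN(\bar g)$, and
\begin{equation}\label{eq:adj}
\tilde q'(g)\delta g=\int_I\Big(\big(\ell_e[t]+\hat\lambda^Tf_e[t]\big)\delta g[t]
+\bc^T\hat y\Big)dt,
\end{equation}
where $\hat z=(\hat y,\hat\lambda)$ solves
$L\hat z=\big(0,\ \nabla\phi(x(t_f))+\int_\cdot^{t_f}\nabla_x\ell^g[s]\,ds,\
-\nabla_u\ell^g[\cdot],\ 0\big)$. For $g,g_*\in\cN(\bar g)$,
\[
|\tilde q(g_*)-\tilde q(g)-\tilde q'(g)(g_*-g)|
\le C\omega_g(\|g_*-g\|_\cX)\,\|g_*-g\|_\cX .
\]
\end{theorem}
\begin{proof}
Expand $\ell^g$ in the same way as $f^g$ in Lemma~\ref{lem:rem}, and use
\eqref{eq:taylor}. This gives the remainder bound with
\[
\tilde q'(g)\delta g=\nabla\phi^T\delta x(t_f)
+\int_I\big((\nabla_y\ell^g)^T\delta y+\ell_e\delta g\big)dt,
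\qquad\delta z=z'(g)\delta g .
\]
Continuity of $\tilde q'$ follows as for \eqref{eq:cont}. Identity
\eqref{eq:green} for $\hat z$, tested with $\delta y$, reads
\[
Q(\hat y,\delta y)=-\nabla\phi^T\delta x(t_f)-\int_I(\nabla_y\ell^g)^T\delta y\,dt
+\int_I\hat\lambda^Tf_e\delta g\,dt .
\]
Since $\hat y$ is admissible, comparison with \eqref{eq:lq} gives
\eqref{eq:adj}.
\end{proof}

\section{Sharpness of the Thresholds}\label{sec:sharp}

Below the thresholds, extremals cannot even be chosen continuously, and smooth
perturbations suffice to show this.

\begin{theorem}\label{thm:examples}
Consider one of the following classes of component functions, with the indicated
norm and $s>0$:
\begin{itemize}
\item[(a)] the form (H) with $m=1$ and $k\ge2$, in $C^s$ with $s\le2-1/k$;
\item[(b)] the form (H) with $m=1$ and $k=1$, in $C^s$ with $s<1$;
\item[(c)] the form (H) with $m\ge2$ and $k\ge3$, in $C^s$ with $s<2$;
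\item[(d)] the form (G), in $C^s$ with respect to $y$, with $s<2$;
\item[(e)] the form (S), in $H^s$ with $s\le(m+3)/2$.
\end{itemize}
There is a problem \eqref{eq:ocp} with polynomial data that satisfies
Assumptions~\ref{as:ref} and~\ref{as:ssc} at $\bar g=0$, such that every
neighborhood of $0$ contains a segment of $C^\infty$ component functions along
which no continuous selection of extremals exists.
\end{theorem}
\begin{proof}
It suffices to treat the largest $s$ in (a) and (e), and $s>1$ in (c) and (d).
Let $I=(0,1)$, let $p$ be a constant state with free initial value, and minimize
\[
\tfrac12p^2+\int_0^1\big(\tfrac12u^2+g(t,p)\big)dt .
\]
At $\bar g=0$ we have $\bar p=0$, $\bar u=0$, and
$\bar Q(\delta y,\delta y)=\delta p^2+\|\delta u\|_2^2$. Every extremal
satisfies $j_g'(p)=0$, where $j_g(p)=\frac12p^2+\int_0^1g(t,p)\,dt$. In each
case below, $\sup_p|j_g'(p)-p|\le C\|g\|$ in the indicated norm.

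Suppose that $\Lambda(g)=\int_0^1g_{pp}(t,0)\,dt$ takes values below $-1$ on
arbitrarily small smooth $g$. For such a $g$ we have $j_g''(0)<0$, while
$\varepsilon=\sup_p|j_g'(p)-p|$ is small and positive. Fix a smooth compactly
supported $\vartheta$ in the class with $\vartheta_p=1$ for $|p|\le1$. For
$|a|\le2\varepsilon$, every extremal for $g+a\vartheta$ has
$|p|\le C\varepsilon<1$, and hence $j_g'(p)=-a$. A continuous selection $p(a)$
would be injective with $p(2\varepsilon)<0<p(-2\varepsilon)$. It would therefore
be decreasing, and $j_g'$ would be increasing near $0$. This contradicts
$j_g''(0)<0$. It remains to show that $\Lambda$ is unbounded. Below, $\chi$ is a
smooth cutoff with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$.

(a) Take $h=t^k+p$ and $\alpha=1-1/k$. Let $\beta\ge0$ be a nonzero smooth
function supported in $(\frac12,1)$. Let $\gamma_N$ be $\chi$ times the
primitive of $\sum_{n=1}^N2^{-n\alpha}\beta(2^n\xi)$ that vanishes at $0$. The
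summands have disjoint supports and equal $\alpha$-H\"older seminorms, so
$\gamma_N$ is bounded in $C^{1+\alpha}$. However,
\[
\Lambda=\frac1k\int_0^1\gamma_N''\,\xi^{-\alpha}d\xi
=\frac\alpha k\int_0^1\gamma_N'\,\xi^{-1-\alpha}d\xi
=N\,\frac\alpha k\int\beta\,\xi^{-1-\alpha}d\xi .
\]

(b) Take $h=t+p$. Then $j_g'(p)-p=\gamma(1+p)-\gamma(p)$ and
$\Lambda=\gamma'(1)-\gamma'(0)$.

(c) Add a state $w$ with $w'=3t^2+\gamma_2(t)$ and $w(0)=0$, and let the cost
contain $\gamma_1(w+p)$. Thus $E=\R^2$ and $h=(w+p,t,\dots,t)$. The reference
outputs $t^3$ and $t$ have order at most three, and admissible variations have
$\delta w=0$. Fix $\gamma_2(t)=-3t^2\chi(t/T)$, whose $C^s$ norm is
$O(T^{2-s})$. Then $0\le w\le1$, and $w=0$ on $[0,T]$. The functions
$\gamma_1=N^{-2}\chi(\xi)\cos N\xi$ tend to zero in $C^s$. The Ces\`aro means of
the corresponding values $\Lambda=-\int_0^1\cos(Nw)\,dt$ tend to
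$-|\{w=0\}|\le-T$. So $\Lambda$ is unbounded as a functional of $\gamma_1$, and
we apply the argument above to $\gamma_1$ with $T$ small and fixed.

(d) Take $g=\gamma(p)$. Then $\Lambda=\gamma''(0)$.

(e) Take $h=(t,p,0,\dots,0)$ and $\Gamma=\chi(\xi_1)\Gamma_0(\xi_2,\dots,\xi_m)$.
Then $\Lambda=\partial_{\xi_2}^2\Gamma_0(0)$. This functional is unbounded on
$H^s(\R^{m-1})$, since
$\int_{\R^{m-1}}\zeta_2^4(1+|\zeta|^2)^{-s}d\zeta=\infty$ for $s=(m+3)/2$.
\end{proof}

The control plays no role in these examples. The next theorem shows that the
obstruction in (a) is present in any problem in which the model matters at a
point of order $k$ and the output can be moved there.

\begin{theorem}\label{thm:every}
Let the assumptions of Theorem~\ref{thm:main} hold in (H) with $m=1$ and
$k\ge2$, and let $\bar\xi\in C^k(\bar I)$, which is automatic if $k=2$. Suppose
that $\bar\xi$ has order $k$ at $t_*\in I$, and that
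\begin{itemize}
\item[(i)] no other point of order $k$ has the value $\xi_*=\bar\xi(t_*)$;
\item[(ii)] $\bar\kappa(t_*)\ne0$;
\item[(iii)] $\bar h_x[t_*]\delta x(t_*)\ne0$ for some admissible $\delta y$.
\end{itemize}
Then there is a neighborhood $\mathcal O$ of $\bar z$ with the following
property. For $0<s<2-1/k$, every $C^s$-neighborhood of $\bar\gamma$ contains a
continuous path of $C_c^\infty$ perturbations of $\bar\gamma$ along which no
continuous selection of extremals in $\mathcal O$ exists.
\end{theorem}
\begin{proof}
Write $\bar\xi(t)-\xi_*=c_*(t-t_*)^k(1+o(1))$ with $c_*\ne0$, and choose
$e_0\in E$ with $\bar\kappa(t_*)e_0=1$. By Assumption~\ref{as:ssc} there is an
admissible $\hat y$ such that
\begin{equation}\label{eq:riesz}
\bar Q(\delta y,\hat y)=\bar h_x[t_*]\delta x(t_*)\qquad
\text{for all admissible }\delta y .
\end{equation}
By (iii), $q_0:=\bar h_x[t_*]\hat x(t_*)=\bar Q(\hat y,\hat y)>0$. Let
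$\beta\le0$ be a nonzero smooth function with compact support in $\{c_*\xi>0\}$,
and put $\Phi(b)=\int_\R\beta'(c_*\theta^k+b)\,d\theta$. The substitution
$\xi=c_*\theta^k$ and two integrations by parts give
$\Phi'(0)=C\int\beta\,|\xi|^{1/k-3}d\xi<0$. After multiplying $\beta$ by a large
constant, the function $\Theta(b)=b+q_0\Phi(b)$ satisfies
\begin{equation}\label{eq:fold}
\Theta(b_1)>\Theta(b_2)\qquad\text{for some }b_1<b_2 .
\end{equation}
We use the perturbations
\[
\gamma_{r,a}(\xi)=r^{2-1/k}\beta\big(a+(\xi-\xi_*)/r\big)e_0,
\]
which tend to zero in $C^s$ as $r\to0$, uniformly in $a\in\R$.

\emph{Step 1: extremals move by $O(r)$.} Let $z=\bar z+\delta z\in\mathcal O$ be
an extremal for $\bar\gamma+\gamma_{r,a}$. Put
$\Delta=\|\delta z\|_{\cZ^\infty}$, $\eta=\xi-\bar\xi$, and
$w=\big(\cH_e[t]\gamma_{r,a}'(\xi)\big)h_x[t]^T$. Comparing $\psi(z,\bar g)$
with the equation satisfied by $z$, and applying Lemma~\ref{lem:rem} at the
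reference pair with $\delta g=0$, we obtain
\begin{equation}\label{eq:forced}
\bar L\delta z=\Big(0,\int_\cdot^{t_f}w\,dt,0,0\Big)
+O\big(r^{2-1/k}+\omega_{\bar g}(\Delta)\Delta\big)\qquad\text{in }\cV^\infty .
\end{equation}
We have $|w|\le Cr^{1-1/k}$, and $\xi$ maps the set $\Omega=\{w\ne0\}$ into an
interval of length $Cr$.

The function $\bar\xi'$ has finitely many zeros, and $|\bar\xi'|\ge cT^{k-1}$ at
distance at least $T$ from them. Take $T=C\Delta^{1/(k-1)}+r^{1/k}$ with $C$
large. Since $\|\eta'\|_\infty\le C\Delta$, on each of the remaining intervals
$\xi'$ has constant sign and $|\xi'|\ge cT^{k-1}/2$. Hence
$|\Omega|\le CT+Cr/T^{k-1}\le CT$. If $\mathcal O$ is small, the last term in
\eqref{eq:forced} can be absorbed, and
\[
\Delta\le Cr^{1-1/k}\Delta^{1/(k-1)}+Cr .
\]
If $\Delta\ge r$, the first term on the right is at most
$Cr^{1/(k-1)-1/k}\Delta$. Thus $\Delta\le Cr$ and
$\|\eta\|_\infty+\|\eta'\|_\infty\le C_2r$ for small $r$, with $C_2$ independent
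of $a$.

\emph{Step 2: the limit equation.} Fix $a_0>C_2+|b_1|+|b_2|$, let $|a|\le a_0$,
and put $b=a+\eta(t_*)/r$. All limits below are for $r\to0$ and are uniform in
$a$ and $z$. We have $\Omega\subset\{|\bar\xi-\xi_*|\le Cr\}$. By (i), this set
lies within $Cr^{1/k}$ of $t_*$, apart from a part of measure $O(r^{1/(k-1)})$.
For $t=t_*+r^{1/k}\theta$ with $\theta$ bounded,
\[
a+(\xi(t)-\xi_*)/r=c_*\theta^k+b+o(1).
\]
It follows that $\int_Iw^T\hat x\,dt=rq_0\Phi(b)+o(r)$. Identities
\eqref{eq:green} and \eqref{eq:forced} then give
$\bar Q(\delta y,\hat y)=-rq_0\Phi(b)+o(r)$. On the other hand,
$\delta x(t_0)\in P$, and by the first row of \eqref{eq:forced} the variation
$\delta y$ is within $o(r)$ of an admissible one. So \eqref{eq:riesz} gives
$\bar Q(\delta y,\hat y)=\eta(t_*)+o(r)$. Therefore
\[
a=\Theta(b)+o(1).
\]

For a continuous selection over $[-a_0,a_0]$, the function $b(a)$ would be
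continuous with $b(-a_0)<b_1$ and $b(a_0)>b_2$. There would be $a_1<a_2$ with
$b(a_i)=b_i$, and so $\Theta(b_1)\le\Theta(b_2)+o(1)$. For small $r$ this
contradicts \eqref{eq:fold}.
\end{proof}

\section{Conclusions and Future Work}

Under the Legendre and coercivity conditions, two uniformly continuous
derivatives of a general component function give a continuously differentiable
solution map. If the other data are smooth, the reference control is continuous,
and the roughness is confined to one scalar output of order at most $k$, the
motion of the trajectory supplies a further $1/k$ of a derivative, and in
general no more. Inequality constraints are not treated here. They are a natural
next case, since an active state constraint can hold an output constant on a
whole arc and so remove the averaging used in Section~\ref{sec:avg}.

\end{document}
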